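# ON THE OPTIMALITY OF LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study estimation of a density at a point when the density lies in a kernel-weighted Hellinger neighborhood of a smooth parametric model, parametrized by the Taylor coefficients of its logarithm at that point. Over all estimators, the smallest sum of maximum squared bias and maximum variance is asymptotically the Cramér–Rao bound of an artificially censored sample, and Copas' local likelihood estimator attains it. One formula covers small, fixed and large bandwidths. For a related mean squared error criterion, every optimal estimator is asymptotically equivalent to Copas' under the model. With a particular kernel and a data-driven bandwidth, the same estimator is efficient under the model. Among estimators with risk $O(1/n)$ there, it is also asymptotically minimax, constant included, over pointwise smoothness classes of a given order.

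*AMS 2000 subject classifications.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Information inequality, kernel censoring, locally parametric density estimation, minimax estimation, stochastic bandwidth.

## 1. Introduction.

A semiparametric density estimator should exploit a parametric model to the extent that the model is right, and remain reliable when it is wrong. This paper asks how well that can be done by any estimator of the density at a point, and whether local likelihood does it.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$ and let $\{f_\theta\}$ be a parametric model. We take the point of interest to be the origin. Let $K$ be a kernel with $0\le K\le K(0)=1$, and put $K_h(y)=K(y/h)$ and $z(\theta)=\int K_hf_\theta$. Copas (1995) imagined each $X_i$ being observed with probability $K_h(X_i)$ and censored otherwise. This led him to the estimator $\hat f_h=f_{\hat\theta}(0)$, where $\hat\theta$ maximizes

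$$\sum_{i=1}^n\Big[K_h(X_i)\log f_\theta(X_i)+\{1-K_h(X_i)\}\log\{1-z(\theta)\}\Big].\tag{1.1}$$

Hjort and Jones (1996) and Loader (1996) used a different second term. Eguchi and Copas (1998) placed the two proposals, the C- and U-versions, in a class which also contains a truncation-based T-version, and studied that class for large $h$; see also Park et al. (2006). Park, Kim and Jones (2002) gave the theory for small $h$, which does not separate C from U, and tentatively put forward a further L-version. They left open which version to use, which kind of asymptotics should guide the bandwidth, and what happens when the bandwidth is stochastic. These papers compare particular estimators and give no lower bounds. The comparison with kernel estimators by Hall and Tao (2002) is not always favorable to local likelihood.

Here we develop an optimality theory which addresses all three questions. It concerns pointwise estimation under the smoothness and tail conditions of Section 2, with departure from the model measured by a Hellinger distance having weight $K_h/(1-K_h)$. We find that protection against a squared departure of $1/n$ costs asymptotically as much as actually censoring the sample. The bound holds for all estimators and is attained by (1.1), for bandwidths running from the nonparametric order up to $\log n$. The influence functions of the four versions are ranked C, U, L, T, from best to worst. For the kernel $1/(1+|y|^r)$ the neighborhoods are smoothness classes that do not involve $h$. With a stochastic bandwidth, (1.1) is then efficient under the model, and it has the smallest asymptotic maximum risk over these classes that is compatible with a parametric rate under the model.

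The methods have several sources. Minimax linear estimation in approximately correct models goes back to Sacks and Ylvisaker (1978, 1981). Hardest one-dimensional subfamilies were used by Donoho and Liu (1991), and Low (1995) obtained exact bias–variance trade-offs in Gaussian models. Neighborhoods of radius $n^{-1/2}$ are treated by Beran (1980), Rieder (1994), Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). The optimization problem in our Theorem 1 is of the general type formulated in the last two papers. Our bandwidth rule is of the kind introduced by Lepski (1990), and the accompanying lower bound follows the idea of Lepski (1990) and Brown and Low (1996). Exact adaptive constants in purely nonparametric settings were found by Lepski and Spokoiny (1997), Klemelä and Tsybakov (2001) and Butucea (2001). What is new here is that the solution is Copas' estimator, that one exact bound joins the parametric and nonparametric regimes for nonlinear models, and that exact adaptation can be combined with full parametric efficiency.

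Section 2 sets out the estimators, neighborhoods and assumptions. The main results are in Section 3, with the longer proofs in the Appendix. Section 4 shows that the form of Copas' equation does not depend on our choice of distance, and discusses the results.

## 2. Estimating equations and neighborhoods.

Write $u=u_\theta=(\partial/\partial\theta)\log f_\theta$ and $E_\theta v=\int vf_\theta$. An unsubscripted $E$ refers to the true density $f$. With $z=z(\theta)$ and $\bar u=E_\theta(K_hu)/z$, the class considered by Park, Kim and Jones (2002) consists of the equations $\sum_i\Psi_\gamma(X_i)=0$, where

$$\Psi_\gamma=K_hu-\{1-\gamma+\gamma K_h/z\}E_\theta(K_hu)=K_h(u-\bar u)+(1-\gamma)(K_h-z)\bar u .\tag{2.1}$$

The factor in braces is their function $\xi$. For the C-, U-, L- and T-versions, $1-\gamma$ equals $1/(1-z)$, $1$, $1-z$ and $0$, respectively.

For a function $v$, define

$$m(v)=\frac{E_\theta(K_hv)}{1-z},\qquad \Lambda v=K_hv-(1-K_h)m(v)=K_h\{v+m(v)\}-m(v).$$

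Then $E_\theta\Lambda v=0$, and the C-version of (2.1) is $\Lambda u$. The Fisher information in one censored observation is

$$I_h=E_\theta\{(\Lambda u)u^T\}=E_\theta(K_huu^T)+\frac{E_\theta(K_hu)E_\theta(K_hu)^T}{1-z}.$$

We write $I_\infty=E_\theta uu^T$ for the uncensored information.

Fix an integer $k\ge0$ and a number $a\ge0$. We suppose that $\theta=(\theta_\alpha)$ has one component for each multi-index with $|\alpha|\le k$, and ranges over a compact convex set $\Theta$ with nonempty interior. We suppose that $f_\theta>0$ and that

$$\log f_\theta(y)=\sum_{|\alpha|\le k}\theta_\alpha y^\alpha+\rho(y,\theta)$$

is twice continuously differentiable in $\theta$. For $|y|\le1$, let $\rho$ and its first two $\theta$-derivatives be bounded by $C|y|^{k+1}$. For $|y|>1$, let the first two $\theta$-derivatives of $\log f_\theta$ be bounded by $C|y|^a$. Finally, let $\int(1+|y|)^{2a}\bar f(y)\,dy<\infty$, where $\bar f=\sup_\theta f_\theta$. We refer to these assumptions as (P).

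Thus the model is parametrized by its Taylor coefficients at the origin. This takes the place of the linear independence condition of Park, Kim and Jones (2002). Examples are the Cauchy location–scale model ($d=k=1$, $a=0$) and the spherical normal model ($k=1$, $a=2$). For any $k$ one may take $\rho=-\lambda(\theta)|y|^{k+1}$ and $a=k+1$, with $\lambda(\theta)>0$ determined by normalization. Throughout, (1.1) is maximized over $\Theta$, and $\Theta_0$ is a compact subset of the interior of $\Theta$.

Of the kernel we require, besides $0\le K\le1$, that for some $r'>0$ and some $r>\max(2a,\,2k+d)$,

$$c\min(|y|,1)^{r'}\le 1-K(y)\le C|y|^d,\qquad K(y)\le C|y|^{-r}.$$

We refer to this as (K). It holds for the Gaussian and Epanechnikov shapes when $d\le2$.

Departure from the model is measured by

$$D_h(f,\theta)=4\int\big(\sqrt f-\sqrt{f_\theta}\big)^2\frac{K_h}{1-K_h}.$$

If this is finite, (K) implies that the origin is a Lebesgue point of $f$ with value $f_\theta(0)$. We denote that value by $f(0)$.

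The most important case is

$$K(y)=\frac1{1+|y|^r},\qquad r=2s+d,\tag{2.2}$$

which satisfies (K) when $s>k$ and $r>2a$. Then $D_h=h^r\Delta$, where

$$\Delta(f,\theta)=4\int\big(\sqrt f-\sqrt{f_\theta}\big)^2|y|^{-2s-d}\,dy$$

does not involve $h$. A bound on $\Delta$ is a pointwise smoothness condition of order $s$, relative to the model. If $s<k+1$, then $\Delta(f,\theta)$ is finite for every density whose logarithm has $k+1$ continuous derivatives near the origin and Taylor coefficients $\theta\in\Theta$, whatever its tails.

## 3. Theoretical properties.

Conditions (P) and (K) are in force throughout this section. They imply that $I_h$ is invertible; see (A.3).

### 3.1. *The optimal estimating equation.*

Let $b=(\partial/\partial\theta)f_\theta(0)$. An *influence function* at $\theta$ is a function $\psi\in L_2(f_\theta)$ with $E_\theta\psi=0$ and $E_\theta\psi u=b$. If $f=f_\theta(1+g)$, the bias associated with $\psi$ is $E_\theta\psi g$. We therefore put

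$$V(\psi)=E_\theta\psi^2,\qquad B(\psi)=\sup\Big\{(E_\theta\psi g)^2:\ g\in L_2(f_\theta),\ E_\theta g=0,\ E_\theta\frac{K_hg^2}{1-K_h}\le1\Big\},$$

and $Q=V+B$. The influence function of (2.1) is $b^T(E_\theta\Psi_\gamma u^T)^{-1}\Psi_\gamma$. Denote it by $\psi_C,\psi_U,\psi_L,\psi_T$ for the four versions, and set

$$W_h=b^TI_h^{-1}b,\qquad J=E_\theta K_h(u-\bar u)(u-\bar u)^T.$$

Thus $W_h/n$ is the Cramér–Rao bound for $f_\theta(0)$ in the censored sample.

**THEOREM 1.** *Assume* (P) *and* (K), *and let $h>0$ and $\theta\in\Theta_0$.*

(i) *We have $Q(\psi_C)=W_h$, and every influence function satisfies*

$$Q(\psi)\ge W_h+E_\theta(\psi-\psi_C)^2 .$$

(ii) *Suppose $J$ is nonsingular. If $b^TJ^{-1}\bar u=0$, the four influence functions coincide. Otherwise*

$$Q(\psi_C)<Q(\psi_U)<Q(\psi_L)<Q(\psi_T).$$

PROOF. Put $t=I_h^{-1}b$ and $v=t^Tu$, so that $\psi_C=\Lambda v$. Define

$$g_*=v-\psi_C=(1-K_h)\{v+m(v)\},\qquad B_h=E_\theta K_h(1-K_h)\{v+m(v)\}^2.\tag{3.1}$$

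Then $E_\theta g_*=0$ and $E_\theta\{K_hg_*^2/(1-K_h)\}=B_h$. Whenever $E_\theta g=0$, we have $E_\theta\psi_Cg=E_\theta K_h\{v+m(v)\}g$. Hence $E_\theta\psi_Cg_*=B_h$ and, by the Cauchy–Schwarz inequality, $B(\psi_C)=B_h$. It follows that

$$Q(\psi_C)=E_\theta\psi_C(\psi_C+g_*)=t^Tb=W_h.$$

For any influence function $\psi=\psi_C+\phi$ we have $E_\theta\phi v=0$, that is, $E_\theta\phi\psi_C=-E_\theta\phi g_*$. Therefore

$$V(\psi)=V(\psi_C)-2E_\theta\phi g_*+E_\theta\phi^2,\qquad B(\psi)\ge2E_\theta\psi g_*-B_h=B_h+2E_\theta\phi g_* .$$

Adding these proves (i).

For (ii), let $\omega=1-\gamma\ge0$ and $\Psi_T=K_h(u-\bar u)$. Since $E_\theta\Psi_\gamma u^T=J+\omega z\bar u\bar u^T$, the Sherman–Morrison formula shows that the influence function of (2.1) is

$$\psi_T+\frac{\omega}{1+\omega z\bar u^TJ^{-1}\bar u}\,(b^TJ^{-1}\bar u)\,\big\{K_h-z-z\bar u^TJ^{-1}\Psi_T\big\}.$$

The function in braces tends to $-z$ at infinity, so it is not zero. If $b^TJ^{-1}\bar u\ne0$, the four influence functions are thus distinct points of a line, in the order C, U, L, T. Each point of that line is a constant plus $K_h$ times a square integrable function, so $Q$ is finite on it. As $Q$ is strictly convex there and minimal at $\psi_C$, (ii) follows. □

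For example, the inequalities are strict for the univariate normal model at its mean when $K$ is symmetric and unimodal. From now on we write $\psi_h=\psi_C$ and $V_h=V(\psi_C)$, so that

$$V_h+B_h=W_h.$$

### 3.2. *Stochastic expansion.*

Theorem 1 concerns a linearization. The next result justifies it for the maximizer of (1.1), simultaneously for small and large bandwidths. Let

$$\mathcal H_n=[\,n^{-1/r}/\log n,\ \log n\,],\qquad H=\min(h,1),\qquad \sigma^2=(nH^d)^{-1}.$$

**THEOREM 2.** *Assume* (P) *and* (K). *Then $H^dW_h$ is bounded away from zero and infinity. Moreover, there are $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$, $h\in\mathcal H_n$, $\theta\in\Theta_0$ and $f$ with $nD_h(f,\theta)\le(\log n)^2$,*

$$\hat f_h-f(0)=\frac1n\sum_{i=1}^n\psi_h(X_i)+R_n,\qquad P(|R_n|>n^{-\kappa}\sigma)\le n^{-5},\tag{3.2}$$

*and*

$$\{E\hat f_h-f(0)\}^2\le B_hD_h(f,\theta)+n^{-\kappa}\sigma^2,\qquad |\operatorname{var}\hat f_h-V_h/n|\le n^{-\kappa}\sigma^2 .\tag{3.3}$$

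### 3.3. *An information bound for all estimators.*

Fix an interior point $\theta$ of $\Theta$ and any sequence $h=h_n\in\mathcal H_n$. Since $W_h$ depends on $\theta$, we localize in the usual way. Let $U_n$ be the closed ball about $\theta$ of radius $\exp\{-(\log n)^{1/2}\}$, and put

$$D(f)=\min_{\vartheta\in U_n}D_h(f,\vartheta).$$

The minimum exists by Fatou's lemma. Below, $T=T_n$ is an arbitrary estimator of $f(0)$, and $W_h$ is evaluated at $\theta$.

**THEOREM 3.** *Assume* (P) *and* (K), *and let $\theta$ and $h_n$ be as above.*

(i) *As $n\to\infty$,*

$$\inf_T\Big[\sup_{nD(f)\le1}\{ET-f(0)\}^2+\sup_{nD(f)\le1}\operatorname{var}T\Big]=\frac{W_h}{n}\{1+o(1)\},$$

*and $\hat f_h$ attains this value.*

(ii) *Suppose that $T$ and numbers $V_n',B_n'\ge0$ satisfy*

$$nE\{T-f(0)\}^2\le V_n'+B_n'\,nD(f)\quad\text{whenever } nD(f)\le(\log n)^2.\tag{3.4}$$

*Then $\liminf (V_n'+B_n')/W_h\ge1$. The estimator $\hat f_h$ satisfies* (3.4) *with $(V_n'+B_n')/W_h\to1$.*

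(iii) *If $T$ satisfies* (3.4) *with $(V_n'+B_n')/W_h\to1$, then $(n/W_h)^{1/2}(T-\hat f_h)\to0$ in probability under $f_\theta$.*

The proof explains why censoring enters a problem in which nothing is censored. Draw an observation from $f_\vartheta$ and censor it with probability $1-K_h$. If it is censored, replace it by a draw from the fixed density proportional to $(1-K_h)f_\theta$. The result has density

$$K_hf_\vartheta+(1-K_h)f_\theta\,\frac{1-z(\vartheta)}{1-z(\theta)}.\tag{3.5}$$

This density agrees with $f_\vartheta$ at the origin, yet it carries no more information about $\vartheta$ than the censored observation does. Apart from a truncation in the far tails, a one-parameter subfamily of (3.5) is least favorable.

For the kernel (2.2), the condition $\Delta\le\varepsilon^2$ is the same as $nD_h\le1$ when $h^r=1/(n\varepsilon^2)$. We obtain the following.

**COROLLARY 1.** *Assume* (P), *take the kernel* (2.2) *with $s>k$ and $r>2a$, and let $n^{-1}(\log n)^{-r}\le\varepsilon_n^2\le(\log n)^r$. Consider the densities with $\Delta(f,\vartheta)\le\varepsilon_n^2$ for some $\vartheta\in U_n$. Over this class, the sum of maximum squared bias and maximum variance is asymptotically minimized, among all estimators, by $\hat f_h$ with*

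$$h=(n\varepsilon_n^2)^{-1/r}.\tag{3.6}$$

*The minimum is asymptotic to $W_h/n$.*

As $h\to\infty$, $W_h$ tends to the parametric bound $W_\infty=b^TI_\infty^{-1}b$. To describe the other extreme, let $\mu(y)=(y^\alpha)_{|\alpha|\le k}$, $N=\int K\mu\mu^T$ and $w=e_0^TN^{-1}e_0$, where $e_0$ is the unit vector belonging to $\alpha=0$. We show in the Appendix that, for the kernel (2.2) and some $\nu>0$,

$$h^dV_h=\frac{2s}{r}\,wf_\theta(0)+O(h^\nu),\qquad h^dB_h=\frac dr\,wf_\theta(0)+O(h^\nu)\tag{3.7}$$

as $h\to0$, uniformly on $\Theta_0$.

### 3.4. *Stochastic bandwidth.*

Formula (3.6) requires $\varepsilon$, which says how good the model is. We now remove that requirement, keeping the kernel (2.2).

Let $A=A_n\to\infty$ with $A=o(\log\log n)$. Define $h_j$ by $h_j^d=Ae^{-j/A}$ for $j=0,1,\dots$, as long as $h_j\in\mathcal H_n$. Write $\hat f_j$ for the corresponding estimator and $H_j=\min(h_j,1)$, and set

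$$\lambda_j=(2j/A)^{1/2}+A,\qquad \hat\varsigma_j^2=\frac{2sw\hat f_j}{rnH_j^d}.$$

Let $\hat\jmath$ be the smallest $i$ such that $|\hat f_i-\hat f_j|\le\lambda_j\hat\varsigma_j$ for all $j>i$, and put $\tilde f=\hat f_{\hat\jmath}$. Finally, define

$$\mathcal G(\varepsilon)=\{f:\Delta(f,\theta)\le\varepsilon^2\text{ for some }\theta\in\Theta_0\},$$

$$\mathcal R_n(\varepsilon)=\frac{dw}{s}\Big(\frac{sr}{d^2}\Big)^{d/r}\varepsilon^{2d/r}\Big\{\frac{\log(n\varepsilon^2)}{n}\Big\}^{2s/r}.$$

**THEOREM 4.** *Assume* (P) *and take the kernel* (2.2) *with $s>k$ and $r>2a$. Let $\varepsilon_n$ be any bounded sequence with $\log\log(n\varepsilon_n^2)\ge A_n$ for large $n$.*

(i) *Uniformly in $\theta\in\Theta_0$, $nE_\theta\{\tilde f-f_\theta(0)\}^2\to b^TI_\infty^{-1}b$.*

(ii) *We have*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal G(\varepsilon_n)}\frac{E\{\tilde f-f(0)\}^2}{f(0)\,\mathcal R_n(\varepsilon_n)}\le1 .$$

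(iii) *If $E_\theta\{T-f_\theta(0)\}^2=O(1/n)$ at even one interior point $\theta$ of $\Theta_0$, then*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G(\varepsilon_n)}\frac{E\{T-f(0)\}^2}{f(0)\,\mathcal R_n(\varepsilon_n)}\ge1 .$$

The estimator does not depend on $\varepsilon_n$. Fixed $\varepsilon>0$ is the ordinary nonparametric situation. Since $A_n$ may grow arbitrarily slowly, the theorem also reaches departures only just larger than $n^{-1/2}$.

## 4. Extensions and discussion.

### 4.1. *Other neighborhoods.*

At the level of influence functions, Copas' equation arises from any convex, bounded restriction on the pointwise size of $f-f_\theta$.

Let $\mathcal S$ be a nonempty, bounded, closed and convex subset of $L_2(f_\theta)$. Suppose that $g\in\mathcal S$ and $|g'|\le|g|$ imply $g'\in\mathcal S$. Put $\mathcal S_0=\{g\in\mathcal S:E_\theta g=0\}$ and $\beta(\psi)=\sup_{g\in\mathcal S_0}E_\theta\psi g$.

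**PROPOSITION 1.** *Under* (P), *the influence function minimizing $V(\psi)+\beta(\psi)^2$ has the form*

$$\psi=K\,t^Tu-(1-K)m,\qquad (1-E_\theta K)\,m=E_\theta(K\,t^Tu),$$

*for a vector $t$, a constant $m$ and a function $0\le K\le1$, all of which may depend on $\theta$.*

PROOF. The criterion is continuous, coercive and strictly convex, so it has a unique minimizer $\psi$. Put $\lambda=\beta(\psi)$. The subgradients of $\beta$ at $\psi$ are the maximizers of $E_\theta\psi g$ over $\mathcal S_0$. The first-order condition is therefore $\psi+\lambda g_*=v$, where $v=t^Tu$ for some $t$ and $g_*$ is such a maximizer. If $\lambda=0$, take $K\equiv1$. Otherwise the condition says that $\lambda g_*$ is the projection of $v$ on $\lambda\mathcal S_0$.

For real $m$, let $g_m$ be the projection of $v+m$ on $\lambda\mathcal S$. Choose a nonzero $g^+\ge0$ in $\lambda\mathcal S$. Comparison with $g^+$ gives $E_\theta g_m\ge E_\theta g^+-E_\theta(v-g^+)^2/(2m)>0$ for large $m$. Similarly $E_\theta g_m<0$ for large $-m$. By continuity, $E_\theta g_m=0$ for some $m$, and then $g_m=\lambda g_*$.

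Now $g_m$ lies pointwise between $0$ and $v+m$, since otherwise clipping it would give a closer element of $\lambda\mathcal S$. Hence $g_m=(1-K)(v+m)$ with $0\le K\le1$. The two assertions follow from $\psi=v-g_m$ and $E_\theta\psi=0$. □

The neighborhood thus determines the kernel, while Copas' correction term expresses the requirement that the least favorable density integrate to one. For instance, if $E_\theta|X_1|^{2s}<\infty$, the restriction $|g(y)|\le|y|^s$ gives $K=(1-\lambda|y|^s/|v+m|)_+$, an analogue of the Sacks–Ylvisaker weights.

### 4.2. *Bandwidth selection.*

For the classes defined by $\Delta$ there is no need to choose between small $h$ and large $h$ asymptotics. Formula (3.6) is optimal in both regimes and between them, and it involves the model only through $\varepsilon$. Theorem 4 gives the exact price of also demanding a parametric rate under the model, and shows that full efficiency then costs nothing more to first order.

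### 4.3. *Choice of ξ.*

Our criteria select the C-version. By Theorem 3(iii), when $h$ is fixed, no asymptotically linear estimator with a different influence function attains the bound in Theorem 3(ii). By Theorem 1(ii), passing from U to L is a step away from the optimum. The case made for L by Park, Kim and Jones (2002) rests on the large $h$ calculations of Eguchi and Copas (1998), which concern a global risk at a given density. Our worst-case pointwise ranking does not contradict those calculations.

### 4.4. *Scope.*

The results are pointwise, Theorems 2–4 are asymptotic, and the order $s$ is taken as given. Theorem 3(i) concerns a sum of two maxima. For the unconstrained maximum mean squared error over $\{nD\le1\}$, it shows only that $\hat f_h$ is asymptotically within a factor of two of the best. The exact statements about mean squared error are Theorem 3(ii) and Theorem 4.

## APPENDIX

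We write $K$ for $K_h$, except in the proof of (3.7). The symbols $c,C$ denote positive constants, $L_n$ a quantity bounded by a power of $\log n$, and $\delta_n$ a quantity which is $O(n^{-\kappa})$ for some $\kappa>0$. All may change from line to line. All bounds hold for large $n$, uniformly in the parameters, bandwidths and densities considered.

Since $r>2k+d$, we have $(nH^{2k+d})^{-1}\le\delta_n$ on $\mathcal H_n$. Fix $Y=n^{\kappa_0}$, with $\kappa_0>0$ so small that $Y^{2a}/(nH^{2k+d})\le\delta_n$.

**Preliminary bounds.** Let $\Gamma=\operatorname{diag}(H^{|\alpha|})$, $\tilde u_\vartheta=\Gamma^{-1}u_\vartheta$ and $\tilde I=\Gamma^{-1}I_h\Gamma^{-1}$. Put $G(y)=1+H^{-k}|y|^k$ for $|y|\le1$ and $G(y)=1+H^{-k}|y|^a$ for $|y|>1$. By (P),

$$|\tilde u_\vartheta|\le CG,\quad|\tilde u_\vartheta-\tilde u_{\vartheta'}|\le C|\vartheta-\vartheta'|G,\quad|f_\vartheta-f_{\vartheta'}|\le C|\vartheta-\vartheta'|(1+|y|)^a\bar f.\tag{A.1}$$

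By (K), $KG^2\le C(1+|y|/H)^{2k-r}$ for $|y|\le1$, and $KG^2\le L_nH^d|y|^{2a-r}$ for $|y|>1$. Hence

$$\sup KG^2\le L_n,\qquad\sup_{|y|>Y}KG^2\le\delta_nH^d,\qquad\int KG^2(1+|y|)^a\bar f\le L_nH^d.\tag{A.2}$$

The model densities are bounded above and away from zero on the unit ball, so (K) also gives $1/(1-z)\le L_n$.

Consider the ball of radius $\varrho=c_0H$, and put $\Gamma_\varrho=\operatorname{diag}(\varrho^{|\alpha|})$. For any vector $x$, the polynomial $x^T\mu$ has $L_2$ norm at least $c\varrho^{d/2}|\Gamma_\varrho x|$ on this ball. The norm of $x^T\partial\rho/\partial\theta$ there is at most $C\varrho^{d/2+1}|\Gamma_\varrho x|$. Fix $c_0$ so small that the second bound is at most half the first, and that $K\ge1/2$ on the ball. It follows that

$$x^T\tilde Ix\ge cH^d|x|^2,\qquad\int K(\sqrt{f_\vartheta}-\sqrt{f_\theta})^2\ge cH^d|\Gamma(\vartheta-\theta)|^2.\tag{A.3}$$

Now $f_\theta(0)=e^{\theta_0}$, so $b=f_\theta(0)e_0=\Gamma b$. For $t=I_h^{-1}b$, (A.3) gives $|\Gamma t|\le CH^{-d}$ and $W_h\le CH^{-d}$. Conversely, $W_h\ge c/(e_0^TI_he_0)$. The denominator is bounded because $I_h\le I_\infty$, and for small $h$ it is at most $E_\theta K(e_0^Tu)^2/(1-z)\le Ch^d$. Thus $W_h\asymp H^{-d}$.

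Finally, $E_\theta Kuu^T\le I_h\le I_\infty$. Dominated convergence gives $W_h\to W_\infty$ as $h\to\infty$, uniformly in $\theta$.

**PROOF OF THEOREM 2.** Let $e=\sqrt f-\sqrt{f_\theta}$ and $D=D_h(f,\theta)$. Then $\int Ke^2\le L_n/n$. Splitting at $|y|=Y$ and using (A.2),

$$\int KG^2e^2\le L_nH^{-2k}Y^{2a}/n+\delta_nH^d\le\delta_nH^d.$$

Since $f-f_\theta=2e\sqrt{f_\theta}+e^2$, the Cauchy–Schwarz inequality gives, for $|v|\le G$,

$$|(E-E_\theta)Kv|\le\{D\,E_\theta K(1-K)v^2\}^{1/2}+\delta_nH^d\sigma,\qquad\int KG^2|f-f_\theta|\le\delta_nH^d.\tag{A.4}$$

Let $P_n$ be the empirical measure and write $\mathbb G v=P_nv-E_\theta v$. For fixed $v$ with $|v|\le G$, the function $Kv$ is bounded by $L_n$ and has second moment at most $L_nH^d$ under $f$. Bernstein's inequality and (A.4) give $|\mathbb G(Kv)|\le L_nH^d\sigma$, except with probability smaller than any prescribed power of $1/n$.

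Let $\ell_\vartheta$ be the summand in (1.1). Then $\Gamma^{-1}\partial\ell_\vartheta/\partial\vartheta=Kq_\vartheta-m_\vartheta$, where

$$m_\vartheta=E_\vartheta(K\tilde u_\vartheta)/\{1-z(\vartheta)\},\qquad q_\vartheta=\tilde u_\vartheta+m_\vartheta.$$

By (A.1) and (A.2),

$$|m_\vartheta|\le L_nH^d,\qquad|q_\vartheta|\le L_nG,\qquad|q_\vartheta-q_{\vartheta'}|\le L_n|\vartheta-\vartheta'|G.\tag{A.5}$$

Apply the preceding probability bound on an $n^{-2}$-net of $\Theta$. With probability at least $1-n^{-5}$, for all $\vartheta\in\Theta$,

$$|\mathbb G(Kq_\vartheta)|\le L_nH^d\sigma,\qquad|\mathbb G\{K(q_\vartheta-q_\theta)\}|\le L_nH^d\sigma\,(|\vartheta-\theta|+n^{-1}).\tag{A.6}$$

We argue on this event.

The quantity $E_\theta(\ell_\theta-\ell_\vartheta)$ is the Kullback–Leibler divergence between two censored laws, so it is at least $\int K(\sqrt{f_\vartheta}-\sqrt{f_\theta})^2$. Since $P_n(\ell_{\hat\theta}-\ell_\theta)\ge0$, (A.3) and (A.6) give

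$$cH^d|\Gamma(\hat\theta-\theta)|^2\le\mathbb G(\ell_{\hat\theta}-\ell_\theta)\le L_nH^d\sigma|\Gamma(\hat\theta-\theta)|.$$

Therefore

$$|\Gamma(\hat\theta-\theta)|\le L_n\sigma,\qquad|\hat\theta-\theta|\le\delta_n.\tag{A.7}$$

In particular, $\hat\theta$ is an interior point and solves the score equation. The score at $\hat\theta$ also has mean zero under $f_{\hat\theta}$. Consequently

$$\mathbb G(Kq_{\hat\theta})=(E_{\hat\theta}-E_\theta)(Kq_{\hat\theta})=\bar I\,\Gamma(\hat\theta-\theta),$$

where $\bar I$ is the average of $E_\vartheta(Kq_{\hat\theta}\tilde u_\vartheta^T)$ over the segment from $\theta$ to $\hat\theta$. We have $\tilde I=E_\theta(Kq_\theta\tilde u_\theta^T)$, so (A.1), (A.2) and (A.5) give $|\bar I-\tilde I|\le\delta_nH^d$. Using (A.3) and (A.6),

$$\Gamma(\hat\theta-\theta)=\tilde I^{-1}\mathbb G(Kq_\theta)+O(\delta_n\sigma).$$

As $\hat f_h-f(0)=b^T\Gamma(\hat\theta-\theta)+O(L_n\sigma^2)$, this proves (3.2).

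Write $\psi_h=\varphi_h-E_\theta\varphi_h$, where $\varphi_h=K(\Gamma t)^Tq_\theta=K\{t^Tu+m(t^Tu)\}$. From (3.1), (A.2), (A.4) and (A.5),

$$\begin{gathered}\sup|\varphi_h|\le L_nH^{-d},\qquad|E_\theta\varphi_h|\le L_n,\qquad\int\varphi_h^2|f-f_\theta|\le\delta_nH^{-d},\\ |E\psi_h|\le(B_hD)^{1/2}+\delta_n\sigma\le L_n\sigma.\end{gathered}\tag{A.8}$$

Hence $|\operatorname{var}\psi_h(X_1)-V_h|\le\delta_nH^{-d}$. Since $\hat f_h$ is bounded and $|\psi_h|\le n$, (3.2) implies $ER_n^2\le\delta_n\sigma^2$. This proves (3.3). □

The lower bounds use the following truncated form of (3.5).

**LEMMA 1.** *Let $\theta\in\Theta_0$, $h\in\mathcal H_n$, $t=I_h^{-1}b$ and $\theta^\tau=\theta+\tau t$. For $|\tau|\le H^d\sigma\log n$ we have $|\theta^\tau-\theta|\le\delta_n$, and there are densities $f^\tau=f_\theta(1+g_\tau)$, with $g_0=0$, such that*

$$\sup|g_\tau|\le\delta_n,\qquad E_\theta(\partial_\tau g_\tau-\psi_h)^2\le\delta_nW_h,\qquad D_h(f^\tau,\theta^\tau)\le\tau^2(B_h+\delta_nW_h).$$

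*For each $n$, $\partial_\tau g_\tau$ is bounded. The function $\chi(\tau)=f^\tau(0)$ satisfies $\chi'(\tau)=W_h\{1+O(\delta_n)\}$.*

PROOF. Since $|t|\le CH^{-d-k}$, we have $Y^a|\tau t|\le\delta_n$. Put

$$v_\tau=(f_{\theta^\tau}/f_\theta-1)\,1\{|y|\le Y\},\qquad g_\tau=\Lambda v_\tau,\qquad v=t^Tu_\theta .$$

Then $v_\tau$ and $g_\tau$ are bounded by $\delta_n$, their $\tau$-derivatives are bounded for each $n$, and $f^\tau$ is a density.

On $|y|\le Y$, (A.1) gives $|\partial_\tau v_\tau-v|\le\delta_nH^{-d}G$. On $|y|>Y$, (A.2) gives $Kv^2\le\delta_nH^{-d}$. Thus $E_\theta K(\partial_\tau v_\tau-v)^2\le\delta_nW_h$. By Jensen's inequality, the same holds with $v_\tau/\tau$ in place of $\partial_\tau v_\tau$. For any function $\phi\in L_2(f_\theta)$, direct expansion shows that

$$E_\theta(\Lambda\phi)^2+E_\theta K(1-K)\{\phi+m(\phi)\}^2=E_\theta K\phi^2+(1-z)m(\phi)^2\le\frac{E_\theta K\phi^2}{1-z}.$$

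Taking $\phi=\partial_\tau v_\tau-v$ proves the bound on $\partial_\tau g_\tau-\psi_h$. Taking $\phi=v_\tau/\tau-v$ gives

$$E_\theta g_\tau^2=\tau^2\{V_h+O(\delta_nW_h)\},\qquad E_\theta K(1-K)\{v_\tau+m(v_\tau)\}^2\le\tau^2(B_h+\delta_nW_h).\tag{A.9}$$

On $|y|\le Y$, both $f^\tau$ and $f_{\theta^\tau}$ equal $f_\theta\{1+O(\delta_n)\}$, and

$$f^\tau-f_{\theta^\tau}=-f_\theta(1-K)\{v_\tau+m(v_\tau)\}.$$

By (A.9), this region contributes at most $\tau^2(B_h+\delta_nW_h)$ to $D_h(f^\tau,\theta^\tau)$.

On $|y|>Y$ we have $K/(1-K)\le L_nH^rY^{-r}$. Since $I_\infty$ is bounded,

$$\int(\sqrt{f^\tau}-\sqrt{f_{\theta^\tau}})^2\le2E_\theta g_\tau^2+C|\tau t|^2\le C\tau^2H^{-2d-2k}.$$

As $r>2k+d$, this region contributes at most $\delta_n\tau^2W_h$.

Finally, $\chi(\tau)=f_\theta(0)e^{\tau t_0}$ and $f_\theta(0)t_0=b^Tt=W_h$. □

**PROOF OF THEOREM 3.** Take $\Theta_0$ to be a small closed ball about $\theta$. By (A.1)–(A.3) and (A.5), $H^dV_h$ and $H^dB_h$ are Lipschitz functions of the parameter with constant $L_n$. They therefore vary by $o(1)$ over $U_n$, and the assertions about $\hat f_h$ follow from (3.3).

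Drop the subscript $h$. Fix $\eta\in(0,1)$ and put $\tau_0^{-2}=n(B+\eta W)$. For $\tau/\tau_0$ in any fixed bounded set and $n$ large, Lemma 1 shows that $\theta^\tau\in U_n$, that

$$nD(f^\tau)\le\tau^2/\tau_0^2,\tag{A.10}$$

and that the Fisher information $i(\tau)$ of $f^\tau$ is at most $V+\eta W$.

For (i), let $\beta^2$ and $\omega^2$ be the maximum squared bias and maximum variance of $T$, assumed finite. On $[-\tau_0,\tau_0]$ the Cramér–Rao inequality bounds the derivative of the mean of $T$ by $\omega\{n(V+\eta W)\}^{1/2}$. That mean increases over the interval by at least $2\tau_0W\{1+o(1)\}-2\beta$. Hence

$$W\{1+o(1)\}\le\beta\{n(B+\eta W)\}^{1/2}+\omega\{n(V+\eta W)\}^{1/2}\le\{n(1+2\eta)W(\beta^2+\omega^2)\}^{1/2}.$$

Letting $n\to\infty$ and then $\eta\to0$ proves (i).

For (ii), smoothly truncate the standard normal density. This gives a compactly supported density with second moment at most $1$, Fisher information at most $1+\eta$, and value at least $1/5$ on $[-1,1]$. Let $\tau/\tau_0$ have this density, and write $\mathbb E$ for expectation over both $\tau$ and a sample from $f^\tau$. The van Trees inequality [Gill and Levit (1995)] gives, for every estimator $T$ and large $n$,

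$$\mathbb E\{T-\chi(\tau)\}^2\ge\frac{\{\mathbb E\chi'(\tau)\}^2}{n\mathbb E\,i(\tau)+(1+\eta)\tau_0^{-2}}\ge(1-4\eta)\frac Wn.\tag{A.11}$$

By (3.4) and (A.10), the left side is at most $(V_n'+B_n')/n$. This proves (ii).

For (iii), apply (A.11) to $(T+\hat f_h)/2$. The parallelogram law gives $\mathbb E(T-\hat f_h)^2\le20\eta W/n$ for large $n$. The interval $|\tau|\le(nW)^{-1/2}$ has prior probability at least $2\eta^{1/2}/5$. It therefore contains a $\tau$ such that $(T-\hat f_h)^2$ has mean at most $50\eta^{1/2}W/n$ under $f^\tau$. For this $\tau$, (A.9) gives

$$\{E_\theta(1+g_\tau)^{-1}\}^n\le(1+2E_\theta g_\tau^2)^n\le e^3.$$

By the Cauchy–Schwarz inequality, $P_{f_\theta}(\mathcal E)^2\le e^3P_{f^\tau}(\mathcal E)$ for every event $\mathcal E$. Markov's inequality now yields, for $x>0$,

$$\limsup_{n\to\infty}P_{f_\theta}\{(n/W)^{1/2}|T-\hat f_h|>x\}\le C\eta^{1/4}/x .$$

Let $\eta\to0$. □

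**PROOF OF (3.7).** For $|hy|\le1$ we have $\tilde u_\theta(hy)=\mu(y)+O(|hy|\,|y|^k)$ and $f_\theta(hy)=f_\theta(0)\{1+O(|hy|)\}$. Take $0<\nu<\min(1,r-2k-d)$ and use $|hy|\le|hy|^\nu$. The complement of the unit ball contributes $O(h^{r-2k})$ to $E_\theta K_hG^2$, and $m_\theta=O(h^d)$. Hence $h^{-d}\tilde I=f_\theta(0)N+O(h^\nu)$. With $K_*=K\,e_0^TN^{-1}\mu$, the same estimates give

$$h^dW_h=wf_\theta(0)+O(h^\nu),\qquad h^dV_h=f_\theta(0)\int K_*^2+O(h^\nu).$$

Since $(1+|y|^r)K_*$ is a linear combination of the components of $\mu$, the function $K_*$ minimizes $\int(1+|y|^r)\phi^2$ subject to $\int\phi\mu=e_0$. The minimum is $w$. The constraint is preserved by $\phi\mapsto\lambda^d\phi(\lambda\,\cdot)$. Differentiation at $\lambda=1$ gives $d\int K_*^2=2s\int|y|^rK_*^2$, so $\int K_*^2=2sw/r$. □

**PROOF OF THEOREM 4.** Put $M=\log(n\varepsilon_n^2)$ and $\mathcal R=\mathcal R_n(\varepsilon_n)$. Define $h_*$ by

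$$nh_*^r\varepsilon_n^2=\frac{d^2M}{sr},\qquad\text{so that}\qquad\mathcal R=\frac{dwM}{snh_*^d}.\tag{A.12}$$

Then $h_*\to0$ and $h_*\in\mathcal H_n$. A subscript $j$ will refer to the bandwidth $h_j$.

*Step 1: an ordering property.* We claim that

$$E_\theta(\psi_j-\psi_i)^2\le V_j\qquad\text{for }i<j.\tag{A.13}$$

Since $1/K_h=1+|y|^r/h^r$, we have $h^r\psi_h+|y|^r\varphi_h=h^rt^Tu$, where $t$ depends on $h$. The function $\phi=\varphi_j-\varphi_i$ satisfies $E_\theta\phi u=0$. Multiply the identity by $\phi$, take expectations at $h_i$ and at $h_j$, and subtract. This gives

$$(h_i^r-h_j^r)E_\theta\psi_i\phi=h_j^r\operatorname{var}_\theta\phi+E_\theta|y|^r\phi^2\ge0.$$

Thus $V_j=V_i+2E_\theta\psi_i\phi+\operatorname{var}_\theta\phi\ge\operatorname{var}_\theta\phi$, which is (A.13).

*Step 2: bandwidths that are too small.* For (ii), take $f\in\mathcal G(\varepsilon_n)$ with its parameter $\theta$. Let $j_1\le j_2$ be the first indices with $h_j\le h_*$ and $nh_j^r\varepsilon_n^2\le1$, respectively. For (i), take $f=f_\theta$ and $j_1=j_2=0$. Put

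$$Z_j=(P_n-E)\psi_j,\qquad\beta_j=\{B_jh_j^r\Delta(f,\theta)\}^{1/2},\qquad\varsigma_j^2=\frac{2swf(0)}{rnH_j^d}.$$

Theorem 2 applies for all $j\ge j_1$, and there are at most $L_n$ indices. By (3.2), (A.7) and (A.8), outside an event of probability $n^{-4}$,

$$|\hat f_j-f(0)-Z_j|\le\beta_j+\delta_n\varsigma_j,\qquad\hat\varsigma_j=\varsigma_j\{1+O(\delta_n)\}\qquad(j\ge j_1).\tag{A.14}$$

The estimators are bounded, so the exceptional event contributes $O(n^{-4})$ to the risk. We exclude it from all events below.

For $j\ge j_2$ we have $\beta_j\le C\varsigma_j$. If $\hat\jmath=i+1>j_2$, the index $i$ was rejected, and so

$$|Z_j-Z_i|>(\lambda_j-C)\varsigma_j\tag{A.15}$$

for some $j>i$. By (A.8), (A.13) and (3.7),

$$\operatorname{var}(Z_j-Z_i)\le\varsigma_j^2(1+CH_j^\nu+\delta_n).$$

The functions $\psi_i,\psi_j$ are bounded by $L_nH_j^{-d}$, and $\lambda_j\le L_n$. Bernstein's inequality therefore bounds the probability of (A.15) by

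$$2\exp\Big\{-\frac{(\lambda_j-C)^2}{2(1+CH_j^\nu+\delta_n)}\Big\}.$$

Put $x_j=j/A$. Since $H_j^d\le\min(1,Ae^{-x_j})$, we have $(H_j^\nu+\delta_n)x_j^{1/2}\le C(\log A)^{1/2}$. Hence

$$(\lambda_j-C)(1+CH_j^\nu+\delta_n)^{-1/2}\ge(2x_j)^{1/2}+cA,$$

and the probability of (A.15) is at most $2\exp\{-x_j-c(j^{1/2}+A^2)\}$. Summing over the possible rejecting indices shows that, for $j>j_2$,

$$P(\hat\jmath=j)\le\pi_j:=CA\exp\{-x_j-c(j^{1/2}+A^2)\}.$$

By Bernstein's inequality again, the variables $Z_j/\varsigma_j$, $j\ge j_1$, have uniformly exponential tails. Thus

$$E(Z_j^21_{\mathcal E})\le C\varsigma_j^2\,\pi\log^2(1/\pi)\quad\text{whenever }P(\mathcal E)\le\pi\le1/2.\tag{A.16}$$

Since $\varsigma_j^2\le Ce^{x_j}/n$, it follows that

$$E\big[\{\tilde f-f(0)\}^21\{\hat\jmath>j_2\}\big]\le\frac Cn\sum_{j\ge1}A(j+A^2)^2e^{-c(j^{1/2}+A^2)}=o(1/n).\tag{A.17}$$

*Step 3: part* (i). Here $P(\hat\jmath>0)\le\sum_j\pi_j\to0$. By (A.14), (A.16) and (A.17), the risks of $\tilde f$ and $\hat f_0$ differ by $o(1/n)$. By (3.3), the latter is $V_0/n+o(1/n)$. Since $E_\theta\psi_0u=b$, we have $W_\infty\le V_0\le W_{h_0}$. As $h_0\to\infty$, part (i) follows.

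*Step 4: part* (ii). We have $h_{j_1}\sim h_*$. Since $A\le\log M$, also $\lambda_{j_1}^2\sim2dM/r$. By (3.7) and (A.12),

$$\lambda_{j_1}\varsigma_{j_1}\sim\frac{2s}r\{f(0)\mathcal R\}^{1/2},\qquad\max_{j\ge j_1}\beta_j\le\Big\{\frac dr+o(1)\Big\}\{f(0)\mathcal R\}^{1/2}.$$

The constants $2s/r$ and $d/r$ add to one. Moreover,

$$E\max_{j_1\le j\le j_2}Z_j^2\le CA\varsigma_{j_2}^2\le CAM^{-2s/r}\mathcal R=o(\mathcal R).$$

If $\hat\jmath<j_1$, then $|\tilde f-\hat f_{j_1}|\le\lambda_{j_1}\hat\varsigma_{j_1}$ by definition, and we apply (A.14) at $j_1$. If $j_1\le\hat\jmath\le j_2$, we apply (A.14) at $\hat\jmath$. In both cases,

$$|\tilde f-f(0)|\le\{1+o(1)\}\{f(0)\mathcal R\}^{1/2}+\max_{j_1\le j\le j_2}|Z_j|.$$

Together with (A.17) and $n\mathcal R\to\infty$, this proves (ii).

*Step 5: part* (iii). Fix $\eta\in(0,1)$. Apply Lemma 1 with $h=h_*$ and $\tau=(1-\eta)(h^r\varepsilon_n^2/B_h)^{1/2}$. By (3.7), $\tau$ is in the permitted range and $f^\tau\in\mathcal G(\varepsilon_n)$ for large $n$. By (3.7), (A.9) and (A.12),

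$$\{\chi(\tau)-\chi(0)\}^2\sim(1-\eta)^2f_\theta(0)\mathcal R,\qquad\tfrac12nE_\theta g_\tau^2\sim(1-\eta)^2dM/r .$$

Let $\mathcal E$ be the event $T-\chi(0)>\eta\{\chi(\tau)-\chi(0)\}$. Since $n\mathcal R\asymp e^{dM/r}M^{2s/r}$, the assumption on $T$ and Markov's inequality give $P_{f_\theta}(\mathcal E)\le e^{-dM/r}$ for large $n$.

As $\sup|g_\tau|\to0$, the log-likelihood ratio $\sum_i\log\{1+g_\tau(X_i)\}$ has, under $f^\tau$, mean asymptotic to $(1-\eta)^2dM/r$ and variance $O(M)$. By Chebyshev's inequality it is below $(1-\eta)dM/r$ with probability tending to one. Therefore

$$P_{f^\tau}(\mathcal E)\le e^{(1-\eta)dM/r}P_{f_\theta}(\mathcal E)+o(1)\to0 .$$

The risk of $T$ at $f^\tau$ is thus at least $\{(1-\eta)^4+o(1)\}f^\tau(0)\mathcal R$. Letting $\eta\to0$ completes the proof. □
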